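# DEMICOMPACTNESS AND THE GENERALIZED VISCOSITY METHOD FOR A COUNTABLE FAMILY OF MAPPINGS AND A DIRECTED OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized viscosity method of Abass seeks a common fixed point of a countable family of demiclosed mappings and a directed operator $U$ that is not assumed to be demiclosed. We ask for which families this can work. Consider pseudocontractive mappings with a common Lipschitz constant on a separable Hilbert space, and weights with uniformly small tails. We prove that the method solves every consistent problem with continuous $U$ if and only if the family is demicompact or has only one common fixed point. Without demicompactness, each common fixed point $q$ is the only fixed point of a Lipschitzian directed operator $U$ with the following property: for every contraction, starting point and admissible step sizes, the method finds $q$ only if it would find $q$ with $U$ deleted. The same failure occurs for every demiclosed demimetric family whose common fixed point set is not boundedly compact. We apply the results to monotone inclusions and equilibrium problems.

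**MSC 2020.** 47H09, 47H10, 47J25.

**Key words.** Viscosity method; directed operator; demicompactness; demiclosedness; demimetric mapping; pseudocontractive mapping.

## 1. INTRODUCTION

Throughout, $H$ is a separable real Hilbert space, $F(T)$ is the fixed point set of $T:H\to H$, and $P_K$ is the metric projection onto a closed convex set $K$. A mapping $T$ with $F(T)\ne\emptyset$ is called:

(i) *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for $x\in H$, $p\in F(T)$;

(ii) *directed* if $\|Tx-p\|^2\le\|x-p\|^2-\|x-Tx\|^2$ for $x\in H$, $p\in F(T)$;

(iii) *$k$-demimetric*, where $k<1$, if $\langle x-p,x-Tx\rangle\ge\frac{1-k}2\|x-Tx\|^2$ for $x\in H$, $p\in F(T)$;

(iv) *pseudocontractive* if $I-T$ is monotone;

(v) *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Definition 1.1** (cf. Petryshyn [10]). A family $\{S_i\}_{i\ge1}$ is *demicompact* if every bounded sequence $\{x_n\}$ with $x_n-S_ix_n\to0$ for each $i$ has a strongly convergent subsequence.

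Moudafi's viscosity method [9] was extended to demiclosed quasi-nonexpansive mappings by Maingé [7], and an explicit midpoint version was studied by Marino, Scardamaglia and Zaccone [8]. Abass [1] proposed the following scheme for a family $\{S_i\}$, a directed operator $U$ and a contraction $g$:

$$
\begin{cases}
\hat x_{n+1}=\beta_{n,0}x_n+\sum_{i\ge1}\beta_{n,i}T_{n,i}x_n,\\
z_n=t_nx_n+(1-t_n)\hat x_{n+1},\\
x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)Uz_n.
\end{cases}\tag{1}
$$

Here $T_{n,i}$ is a relaxation of $S_i$. We write
$$\Omega=\bigcap_{i\ge1}F(S_i),\qquad \Gamma=\Omega\cap F(U).$$
Theorems 3.2 and 3.3 of [1] assert strong convergence to a point of $\Gamma$. One of their aims is to avoid the compactness hypothesis of Chang, Wang and Qin [4]. The $S_i$ are assumed to be demiclosed, but $U$ is only assumed to be directed. The proof nevertheless applies the demiclosedness principle to $U$.

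Adding that hypothesis repairs the argument. However, the iterates are also constrained by the $S_i$, so the original statement suggests a question.

*For which families $\{S_i\}$ does (1) converge for every continuous directed operator $U$ with $\Gamma\neq\emptyset$?*

The closest earlier work we know is that of Bauschke, Chen and Wang [2]. They dispense with demiclosedness by using a different algorithm, which projects onto a shrinking sequence of sets, as in [12]. Their result does not decide what happens to viscosity iterations.

Theorem 3.5 answers the question for pseudocontractive mappings with a common Lipschitz constant, when the weights have uniformly small tails. Unless $\Omega$ is a single point, demicompactness is necessary and sufficient.

Sufficiency follows by standard arguments. The main work is Theorem 3.4, which constructs one Lipschitzian directed operator that works against all contractions, starting points and admissible step sizes $\gamma_n$ at once. Convergence survives only when $U$ was not needed. We have not found such an operator in the literature even for the classical viscosity method (Corollary 3.6).

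The construction borrows from Lin and Sternfeld [6], who used a fan of triangles to obtain Lipschitzian mappings without fixed points on noncompact convex sets. The additional ingredient here is a bounded Lipschitzian Lyapunov function on a rounded fan, which controls perturbed orbits.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $s^+=\max\{s,0\}$. The letter $C$ denotes positive constants that may change from line to line. A closed set is *boundedly compact* if its bounded closed subsets are compact.

The mapping $g:H\to H$ is a contraction with constant $\rho\in[0,1)$. The following assumptions are always in force.

**(A1)** Each $S_i:H\to H$ is demiclosed, and $\Omega\ne\emptyset$.

**(A2)** Each $T_{n,i}$ is quasi-nonexpansive, and there are $c_1,c_2>0$ such that
$$c_1\|x-S_ix\|\le\|x-T_{n,i}x\|\le c_2\|x-S_ix\|\quad\text{for all }x,n,i.$$

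**(A3)** $\gamma_n,t_n,\beta_{n,i}\in(0,1)$, $\sum_{i\ge0}\beta_{n,i}=1$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $\liminf_n(1-t_n)\beta_{n,0}\beta_{n,i}>0$ for each $i\ge1$.

Assumption (A2) covers both schemes of [1].

- For $k_i$-demimetric $S_i$, take $T_{n,i}=(1-\lambda_n)I+\lambda_nS_i$ with $0<c\le\lambda_n\le\inf_i(1-k_i)$. These mappings are quasi-nonexpansive [13].
- For $L$-Lipschitzian quasi-pseudocontractive $S_i$, take $T_{n,i}=(1-\lambda_n)I+\lambda_nS_i((1-\eta_n)I+\eta_nS_i)$ with $0<c\le\lambda_n<\eta_n\le c'<1/(1+\sqrt{1+L^2})$. These mappings are quasi-nonexpansive [4], and $\|x-T_{n,i}x\|$ lies between the two numbers $\lambda_n(1\pm L\eta_n)\|x-S_ix\|$.

The next assumption is used only where it is mentioned.

**(A4)** The $S_i$ are pseudocontractive and $L$-Lipschitzian with a common $L$, and
$$\lim_{m\to\infty}\sup_n\sum_{i>m}\beta_{n,i}=0.$$

The tail condition holds, for example, when the weights do not depend on $n$. Continuous pseudocontractive mappings are automatically demiclosed, and fixed point sets of quasi-nonexpansive mappings are closed and convex [3].

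The first two lines of (1) can be written as $z_n=W_nx_n$, where
$$W_nx=x+(1-t_n)\sum_{i\ge1}\beta_{n,i}(T_{n,i}x-x).$$
The identity for the squared norm of a convex combination gives, for $p\in\Omega$,
$$\|W_nx-p\|^2\le\|x-p\|^2-(1-t_n)\beta_{n,0}\sum_{i\ge1}\beta_{n,i}\|x-T_{n,i}x\|^2.\tag2$$
In particular, $\|W_nx-x\|\le2\|x-p\|$.

**Lemma 2.1** ([11]). *Let $s_n\ge0$, $\sigma_n\in(0,1)$, $\sum\sigma_n=\infty$ and $s_{n+1}\le(1-\sigma_n)s_n+\sigma_nd_n$. Suppose that $\limsup_jd_{n_j}\le0$ for every subsequence with $\liminf_j(s_{n_j+1}-s_{n_j})\ge0$. Then $s_n\to0$.*

**Lemma 2.2.** *Let $S$ be pseudocontractive and $L$-Lipschitzian, with $S0=0$. Let $y$ be a convex combination of points $y_j$ with $\|y_j\|\le M$ and $\|y_j-Sy_j\|\le\varepsilon^2$. Then $\|y-Sy\|^2\le10(1+L)M\varepsilon^2$.*

*Proof.* Put $B=I-S$ and $x=y-By/(2+2L)$. Then $\|x\|\le3M/2$ and $\|Bx-By\|\le\|By\|/2$, so $\langle Bx,y-x\rangle\ge\|By\|^2/(4+4L)$. By monotonicity,
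$$\langle Bx,y_j-x\rangle\le\langle By_j,y_j-x\rangle\le\tfrac52M\varepsilon^2.$$
Averaging over $j$ gives the claim. □

We now describe a rounded version of the fan in [6]. Let $\{e_k\}_{k\ge0}$ be orthonormal, and put
$$Q_k=\{\alpha e_k+\alpha'e_{k+1}:\alpha,\alpha'\ge0\},$$
$$e(k+s)=\cos\tfrac{\pi s}2\,e_k+\sin\tfrac{\pi s}2\,e_{k+1}\quad(0\le s\le1),$$
$$X=\{b\,e(\tau):0\le b\le3,\ \tau\ge0\}.$$
Write $\tau(\xi)$ for the parameter $\tau$ of $\xi\in X$, with $\tau(0)=0$.

By considering equal, adjacent and nonadjacent arcs, we see that $\|e(\tau)-e(\tau')\|$ is comparable to $\min\{|\tau-\tau'|,1\}$. Also,
$$\|be(\tau)-b'e(\tau')\|^2=(b-b')^2+bb'\|e(\tau)-e(\tau')\|^2.$$
Hence, up to absolute constants,
$$\|be(\tau)-b'e(\tau')\|\asymp|b-b'|+\min\{b,b'\}\min\{|\tau-\tau'|,1\}.\tag3$$
It follows that the shifts
$$\Theta_\theta(be(\tau))=b\,e((\tau+\theta)^+),\qquad\theta\in\mathbb R,$$
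are jointly Lipschitzian on $\mathbb R\times X$. They preserve norms, and $\Theta_{-\theta}\Theta_\theta=I$ for $\theta\ge0$.

**Lemma 2.3.** *There is a Lipschitzian retraction $R:H\to X$ such that $\theta\mapsto R(4^\theta h)$ is Lipschitzian uniformly in $h\in H$.*

*Proof.* With $h_k=\langle h,e_k\rangle$, put
$$R_0h=\sum_k\Big(h_k-\sup_{|l-k|\ge2}h_l^+\Big)^+e_k.$$
Two coefficients whose indices differ by at least two cannot both be positive. Thus $R_0$ is a positively homogeneous retraction onto $\bigcup_kQ_k$. Each coefficient is $2$-Lipschitzian, and $R_0h-R_0h'$ has at most four nonzero coefficients. So $R_0$ is $4$-Lipschitzian.

Let $R$ be $R_0$ followed by the projection onto the ball of radius $3$. The last assertion holds because $\theta\mapsto\min\{3,4^\theta c\}$ is $(3\ln4)$-Lipschitzian for every $c\ge0$. □

## 3. MAIN RESULT

We begin with the sufficient conditions. Case (a) is the corrected form of the theorems in [1].

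**Theorem 3.1.** *Let $U$ be directed, let $\Gamma\ne\emptyset$, and let $x^*$ be the fixed point of $P_\Gamma g$. The sequence (1) converges strongly to $x^*$ in each of the following cases:*

(a) *$U$ is demiclosed;*

(b) *$U$ is continuous and $\{S_i\}$ is demicompact;*

(c) *$x^*=P_\Omega g(x^*)$, which holds in particular if $\Omega$ is a singleton.*

*Proof.* By (2),
$$\|x_{n+1}-x^*\|\le(1-(1-\rho)\gamma_n)\|x_n-x^*\|+\gamma_n\|g(x^*)-x^*\|,$$
so $\{x_n\}$ is bounded. Put $s_n=\|x_n-x^*\|^2$ and $\sigma_n=(1-\rho)\gamma_n$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
$$s_{n+1}\le(1-\sigma_n)s_n+\sigma_nd_n,\qquad d_n=\tfrac2{1-\rho}\langle g(x^*)-x^*,x_{n+1}-x^*\rangle.\tag4$$
Since $U$ is directed, (2) also gives
$$(1-t_n)\beta_{n,0}\sum_{i\ge1}\beta_{n,i}\|x_n-T_{n,i}x_n\|^2+\|z_n-Uz_n\|^2\le s_n-s_{n+1}+C\gamma_n.\tag5$$
Consider a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. Along it, (5), (A2) and (A3) yield
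$$x_n-S_ix_n\to0\ \ (i\ge1),\quad z_n-x_n\to0,\quad z_n-Uz_n\to0,\quad x_{n+1}-x_n\to0.\tag6$$
Pass to a further subsequence that realizes $\limsup d_n$ and along which $x_n\rightharpoonup\bar x$. Then $\bar x\in\Omega$.

In case (a), $\bar x\in F(U)$. In case (b), a subsequence converges strongly, and again $\bar x\in F(U)$. In case (c), it is enough that $\bar x\in\Omega$. In all cases $\langle g(x^*)-x^*,\bar x-x^*\rangle\le0$, and Lemma 2.1 applies. □

The converse needs two lemmas. The first gives a motion on $X$ that never stops, although its squared steps and its increases in norm have a bounded sum.

**Lemma 3.2.** *There are Lipschitzian mappings $V:X\to X$ and $\Psi:X\to\mathbb R$ such that, for all $\xi\in X$,*
$$\|V\xi-\xi\|^2+(\|V\xi\|-\|\xi\|)^++4^{-\tau(V\xi)}\le C\big(\Psi(V\xi)-\Psi(\xi)\big).\tag7$$
*All constants are absolute.*

*Proof.* Put
$$\varphi(\tau)=\begin{cases}\cos\frac{\pi\tau}2-\sin\frac{\pi\tau}2,&0\le\tau\le1,\\ 2^{1-\tau}-2,&\tau\ge1,\end{cases}\qquad m(b)=\min\{b,2-b\},$$
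$$\Psi(be(\tau))=m(b)\varphi(\tau)+2(b-1)^+.$$
The function $\varphi$ is bounded, decreasing and Lipschitzian, and $|\varphi'|\ge2^{-\tau-1}$ almost everywhere on $[0,\tau+1]$. By (3), $\Psi$ is Lipschitzian. We take $V=V_3V_2V_1$, with the following three factors.

*Motion near the origin.* Write $\xi=\alpha e_0+\xi'$ with $\xi'\perp e_0$, and put
$$\nu_1=(\tfrac12-\|\xi\|)^+,\qquad V_1\xi=\big(\alpha+(\nu_1-\|\xi'\|)^+\big)e_0+(\|\xi'\|-\nu_1)^+\frac{\xi'}{\|\xi'\|}.$$
The last term is zero if $\xi'=0$. This is a Lipschitzian self-mapping of $X$, and $\|V_1\xi-\xi\|\le\nu_1$.

If $\nu_1>0$, both $\xi$ and $V_1\xi$ have norm at most $1/2$. In that region $\Psi(\xi)=\alpha-c\|\xi'\|$, where $c\ge1$ depends only on the direction of $\xi'$. Hence $V_1$ increases $\Psi$ by at least $\nu_1$.

*Radial motion.* Put
$$V_2(be(\tau))=(b+\nu_2)e(\tau),\qquad \nu_2=\min\{3-b,\ (b-1)^++b(\tfrac14-\tau)^+\}.$$
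This mapping is Lipschitzian by (3). If $\nu_2>0$, then $b>1$ or $\tau<1/4$. The radial derivative of $\Psi$ is $2-\varphi(\tau)\ge1$ for $b>1$. It is $\varphi(\tau)>1/2$ for $b<1$ and $\tau<1/4$. Hence $V_2$ increases $\Psi$ by at least $\nu_2/2$.

*Rotation.* Put
$$V_3(be(\tau))=be(\tau'),\qquad\tau'=\big(\tau+(b-2)2^{-\tau-1}\big)^+.$$
This mapping is Lipschitzian by (3), and $|\tau'-\tau|\le|b-2|2^{-\tau-1}\le1$. Since $m(b)(\tau'-\tau)\le0$, it increases $\Psi$ by at least
$$\nu_3=|m(b)|\,2^{-\tau-1}|\tau'-\tau|.$$
As $b^2|b-2|\le9|m(b)|$, its squared displacement is at most $C\nu_3$.

Evaluate $\nu_1,\nu_2,\nu_3$ at $\xi$, $V_1\xi$ and $V_2V_1\xi$, respectively. Then
$$\Psi(V\xi)-\Psi(\xi)\ge\nu_1+\tfrac12\nu_2+\nu_3.$$
Since $V_3$ preserves norms, this bounds the first two terms of (7). It also bounds the third if $\nu_1>1/8$ or $\nu_2>1/32$.

In the remaining case $\|V_1\xi\|\ge1/4$. By the definition of $\nu_2$, the point $V_2V_1\xi=be(\tau)$ then satisfies either $b\ge5/2$, or $1/4\le b\le3/2$ and $\tau\ge1/8$. In both cases $|m(b)|\ge1/4$ and $|\tau'-\tau|\ge2^{-\tau-3}$. Therefore
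$$\nu_3\ge4^{-\tau}/64\ge4^{-\tau(V\xi)}/256.\qquad\square$$

The second lemma places the fan among the approximate common fixed points. It uses either of two hypotheses.

**(N1)** $\Omega$ is not boundedly compact.

**(N2)** (A4) holds and $\{S_i\}$ is not demicompact.

**Lemma 3.3.** *Suppose that $0\in\Omega$ and that (N1) or (N2) holds. There is $\kappa\in(0,1]$ with the following property. Given $\varepsilon\in(0,1]$, put $\varepsilon_k=\varepsilon^2256^{-k}$. Then there are an orthonormal sequence $\{e_k\}$ and a compact convex set $D$, with $0\in D\subset\Omega$, such that:*

(i) *if $P_\Omega u\ne0$, then $\langle u,v\rangle>0$ for some $v\in D$;*

(ii) *$|\langle d,w\rangle|\le\varepsilon_k\|w\|$ for $d\in D$ and $w\in Q_k$;*

(iii) *$\|W_nx-x\|\le C(\|x-d-w\|+\varepsilon_k)$ for all $n$ and $x$, whenever $d\in D$, $w\in Q_k$ and $\|w\|\le3\kappa\|d\|^2$.*

*Proof.* Choose a bounded sequence $\{p_k\}$ with no convergent subsequence, such that $p_k\in\Omega$ under (N1), and $p_k-S_ip_k\to0$ for each $i$ under (N2). We may assume that $p_k\rightharpoonup p$ and $\|p_k-p\|\to\delta>0$. Then $p\in\Omega$. Put
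$$\kappa=\min\Big\{1,\frac{\delta}{3(1+\|p\|)^2}\Big\}.$$
Let $\{v_j\}_{j\ge1}$ be dense in $\{v\in\Omega:\|v\|\le1\}$.

The projections of $p_k-p$ onto any fixed finite-dimensional subspace tend to zero. We can therefore pass inductively to a subsequence and choose orthonormal vectors $e_k$ with
$$e_k\perp p,v_1,\dots,v_k,\qquad\|p_k-p-\delta e_k\|\le\varepsilon_k.$$
Under (N2), first choose increasing integers $m_k$ with $\sup_n\sum_{i>m_k}\beta_{n,i}\le\varepsilon_k$, and require also that $\|p_k-S_ip_k\|\le\varepsilon_k^2$ for $i\le m_k$.

Define
$$D_0=\overline{\operatorname{conv}}\big(\{0\}\cup\{\varepsilon_jv_j:j\ge1\}\big),$$
$$D=\{\tfrac12(d_0+\alpha p):d_0\in D_0,\ \|d_0\|^2\le\alpha\le1\}.$$
Both are compact convex subsets of $\Omega$ containing $0$. Since $|\langle d_0,e_k\rangle|\le\varepsilon_k$ on $D_0$, (ii) holds.

If $P_\Omega u\ne0$, then $\langle u,v_j\rangle>0$ for some $j$. For small $s>0$, the point $v=\frac12(s\varepsilon_jv_j+s^2p)$ proves (i).

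For (iii), write $d=\frac12(d_0+\alpha p)$ and $w=w_ke_k+w_{k+1}e_{k+1}$. Since $\|d\|^2\le\alpha(1+\|p\|)^2/4$, we have $w_k+w_{k+1}\le\delta\alpha/2$. Thus
$$y=d+\frac{w_k}\delta(p_k-p)+\frac{w_{k+1}}\delta(p_{k+1}-p)$$
is a convex combination of $0,d_0,p,p_k,p_{k+1}$, and $\|y-d-w\|\le\varepsilon_k$.

Under (N1), $y\in\Omega$, so $\|W_nx-x\|\le2\|x-y\|$. Under (N2), Lemma 2.2 gives $\|y-S_iy\|\le C\varepsilon_k$ for $i\le m_k$, while $\|y-S_iy\|\le C$ for all $i$. Hence
$$\|W_nx-x\|\le c_2\sum_{i\ge1}\beta_{n,i}\|x-S_ix\|\le c_2(1+L)\|x-y\|+C\varepsilon_k.$$
In both cases (iii) follows. □

**Theorem 3.4.** *Suppose that (N1) or (N2) holds, and let $q\in\Omega$. There is a Lipschitzian directed operator $U:H\to H$ with $F(U)=\{q\}$ such that, for every contraction $g$ and every $x_1\in H$, the sequence (1) behaves as follows.*

(i) *If $P_\Omega g(q)=q$, then $x_n\to q$.*

(ii) *If $P_\Omega g(q)\ne q$, then $\{x_n\}$ does not converge strongly, and it does not converge weakly to $q$.*

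*Under (N1), $U$ depends only on $\Omega$ and $q$. Under (N2), it depends only on $\{S_i\}$, $q$ and the weights $\beta_{n,i}$. The same $U$ serves for all remaining data satisfying (A1)–(A3).*

By Theorem 3.1(a), the condition in (i) says exactly that (1) converges to $q$ when $U$ is replaced by the identity.

*Proof.* Translate so that $q=0$. Take $\kappa$, $D$ and $\{e_k\}$ from Lemma 3.3, with $\varepsilon$ to be fixed in Step 2, and write $P=P_D$.

**Step 1. Construction of $U$.** For $h\in H$ and $0<r\le1$, put $\theta=\log_2(1/r)$ and
$$\xi(h,r)=\Theta_{-\theta}R\Big(\frac h{\kappa r^2}\Big).$$
Define
$$N(h,r)=\kappa r^2\Theta_\theta\xi(h,r),\quad w(h,r)=\kappa r^2\Theta_\theta V\xi(h,r),\quad\Phi(h,r)=\kappa r^2\Psi(\xi(h,r)),$$
and let all three vanish for $r=0$.

These mappings are bounded and Lipschitzian on $H\times[0,1]$, with constants independent of $\varepsilon$. For the variable $h$, the two factors $\kappa r^2$ cancel. For the variable $r$, Lemma 2.3 shows that each mapping is $r^2$ times a bounded Lipschitzian function of $\log_2(1/r)$, uniformly in $h$.

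Let $w=w(h,r)$ and put
$$G=\Phi(w,r)-\Phi(h,r).$$
If $r>0$, let $k$ be the integer part of $\tau(V\xi(h,r))+\theta$, and put $\mu=4^{-k}$. Then $w\in Q_k$, $\varepsilon_k=\varepsilon^2\mu^4$ and $\xi(w,r)=V\xi(h,r)$. If $r=0$, put $\mu=0$. In both cases
$$N(w,r)=w,\qquad\mu\le4r^2,\qquad\mu\le CG,\qquad\langle w,w-N(h,r)\rangle\le Cr^2G,\tag8$$
with $C$ independent of $\varepsilon$. The third relation follows from (7), since $r^24^{-\tau(V\xi)}\ge\mu/4$. The fourth follows from (7), the properties of $\Theta_\theta$, and the identity
$$2\langle w,w-N\rangle=\|w\|^2-\|N\|^2+\|w-N\|^2.$$

For $x\in H$, now set
$$a=Px,\qquad h=x-a,\qquad r=\min\{\tfrac16,\ \|a\|,\ (2\|a\|-\|h\|)^+\},$$
and let $w,G,\mu$ be the quantities attached to $(h,r)$. Define
$$y=a+w,\qquad Ux=P_{[0,y]}x,\tag9$$
where $[0,y]$ is the segment from $0$ to $y$. Note that $\|w\|\le3\kappa r^2\le\|a\|/2$.

For all $x'\in H$ and $\lambda\in[0,1]$ we have
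$$\|P(x'+\lambda w)-Px'\|\le\varepsilon\mu^2,\tag{10}$$
$$\|W_nx'-x'\|\le C(\|x'-y\|+\mu^2).\tag{11}$$
If $r=0$, these hold because $w=0$ and $y\in\Omega$. If $r>0$, (11) follows from Lemma 3.3(iii). For (10), firm nonexpansiveness of $P$ and Lemma 3.3(ii) give
$$\|P(x'+\lambda w)-Px'\|^2\le\lambda\langle w,P(x'+\lambda w)-Px'\rangle\le2\varepsilon_k\|w\|\le\varepsilon^2\mu^4.$$

We also need the estimate
$$\|Ux-y\|+\mu^2\le Cr\big(G+\|h-N(h,r)\|\big).\tag{12}$$
If $r=0$, then $Ux=a=y$, because $[0,a]\subset D$. If $r>0$, then $\|y\|\ge r/2$ and $\|Ux-y\|\le\langle y,y-x\rangle^+/\|y\|$. Since $0\in D$, we have $\langle a,h\rangle\ge0$. Hence, by (8) and Lemma 3.3(ii),
$$\langle y,y-x\rangle\le\langle w,w-h\rangle+\langle a,w\rangle\le Cr^2\big(G+\|h-N(h,r)\|\big).$$
Together with $\mu^2\le Cr^2G$, this proves (12).

**Step 2. $U$ is Lipschitzian and directed, and $F(U)=\{0\}$.** The mapping $x\mapsto y$ is Lipschitzian. On the open set $\{\|h\|<3\|a\|\}$ we have $\|x\|\le8\|y\|$ and
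$$Ux=\min\Big\{\Big\langle x,\frac y{\|y\|}\Big\rangle^+,\|y\|\Big\}\frac y{\|y\|}.$$
So $U$ is locally Lipschitzian there, with a uniform constant. On the open set $\{\|h\|>2\|a\|\}$ we have $U=P$. These two sets cover $H\setminus\{0\}$, and $\|Ux\|\le\|x\|$. Thus $U$ is Lipschitzian on $H$.

Suppose that $Ux=x\ne0$. Then $x=\lambda(a+w)$ for some $\lambda\in(0,1]$. If $r=0$, then $x=\lambda a\in D$, so $h=0$ and $r>0$, a contradiction. Hence $r>0$ and $0<\mu\le1$.

Applying (10) with $x'=\lambda a$ gives $(1-\lambda)\|a\|\le\varepsilon\mu^2$. Therefore
$$\|w-h\|=(1-\lambda)\|a+w\|\le2\varepsilon\mu^2.$$
By (8) and the Lipschitz property of $\Phi$,
$$\mu\le CG\le C\|w-h\|\le C\varepsilon\mu,$$
with constants independent of $\varepsilon$. We fix $\varepsilon$ so small that this is impossible. Then $F(U)=\{0\}$.

Since $Ux$ is the projection of $x$ onto a convex set containing $0$, we have $\|Ux\|^2\le\|x\|^2-\|x-Ux\|^2$. So $U$ is directed. Assertion (i) now follows from Theorem 3.1(c).

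**Step 3. If $P_\Omega g(0)\ne0$, then $x_n\not\to0$.** Put $u=g(0)$, and choose $v\in D$ with $\langle u,v\rangle>0$. Suppose that $x_n\to0$. In this step, constants may depend on the sequence but not on $n$.

Let $a_n,h_n,r_n,w_n,y_n,G_n,\mu_n$ be the quantities of Step 1 at $x=z_n$. Then $z_n$, $Uz_n$, $a_n$, $w_n$ and $r_n$ all tend to zero. Put
$$E_n=\|Uz_n-y_n\|+\mu_n^2,\qquad\Delta_n=\gamma_n+E_n,\qquad\omega_n=z_{n+1}-y_n.$$
We will show that the viscosity term moves $a_n$ in the direction $v$, and that the errors $E_n$ are too small to cancel this motion.

By (1),
$$x_{n+1}-y_n=\gamma_n\big(g(x_n)-Uz_n\big)+(Uz_n-y_n).\tag{13}$$
With (11), this shows that $x_{n+1}-y_n$, $z_{n+1}-x_{n+1}$ and $\omega_n$ have norm at most $C\Delta_n$. Put $a_n'=a_n+\omega_n=z_{n+1}-w_n$, and write
$$a_{n+1}-a_n=(x_{n+1}-y_n)+(z_{n+1}-x_{n+1})+(Pa_n'-a_n')+(a_{n+1}-Pa_n').\tag{14}$$
The third term has norm at most $\|\omega_n\|$, since $a_n\in D$. The fourth has norm at most $\mu_n^2$, by (10). Since $h_{n+1}-w_n=\omega_n-(a_{n+1}-a_n)$, we obtain
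$$\|a_{n+1}-a_n\|+\|h_{n+1}-w_n\|\le C\Delta_n.\tag{15}$$

Expanding the squares shows that $\|x'-v\|\le\|x-v\|$ implies
$$\langle x'-x,v\rangle\ge-\|x\|\,\|x'-x\|.$$
This applies to the second and third terms of (14), because $v\in D\subset\Omega$. Their base points $x_{n+1}$ and $a_n'$ tend to zero, so their inner products with $v$ are at least $-o(1)\Delta_n$. In (13) we have $g(x_n)-Uz_n\to u$. Consequently, for large $n$,
$$\langle a_{n+1}-a_n,v\rangle\ge\tfrac12\langle u,v\rangle\gamma_n-CE_n.\tag{16}$$

It remains to estimate $\sum E_n$. For large $n$ we have $\|a_{n+1}\|\le1/6$. The definition of $r$, the bound $\|w_n\|\le\|a_n\|$ and (15) give
$$0\le\|a_{n+1}\|-r_{n+1}\le(\|h_{n+1}\|-\|a_{n+1}\|)^+\le C\Delta_n.$$
Using this at two consecutive indices, together with (15), we get
$$\|h_{n+1}-w_n\|+|r_{n+1}-r_n|\le C(\Delta_n+\Delta_{n-1}).$$
Now $\Phi$ and $N$ are Lipschitzian, and $N(w_n,r_n)=w_n$. Hence, for large $n$,
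$$G_n\le\Phi(h_{n+1},r_{n+1})-\Phi(h_n,r_n)+C(\Delta_n+\Delta_{n-1}),$$
$$\|h_{n+1}-N(h_{n+1},r_{n+1})\|\le C(\Delta_n+\Delta_{n-1}).$$
Put $J_n=G_n+\|h_n-N(h_n,r_n)\|\ge0$. Since $\Phi$ is bounded, summation gives
$$\sum_{n\le M}J_n\le C\Big(1+\sum_{n\le M}\Delta_n\Big).$$
By (12), $E_n\le Cr_nJ_n$. As $r_n\to0$ and $\sum\Delta_n=\infty$, it follows that $\sum_{n\le M}E_n=o\big(\sum_{n\le M}\Delta_n\big)$. Since $\Delta_n=\gamma_n+E_n$, this means that
$$\sum_{n\le M}E_n=o\Big(\sum_{n\le M}\gamma_n\Big)\qquad(M\to\infty).$$
Summing (16) now gives $\langle a_M,v\rangle\to\infty$, which contradicts $a_M\to0$.

**Step 4. Completion of (ii).** Suppose that $x_n\to\bar x$. Then (6) holds along the whole sequence, so $U\bar x=\bar x$ by continuity. Thus $\bar x=0$, contrary to Step 3.

Suppose that $x_n\rightharpoonup0$. Then $Uz_n\rightharpoonup0$. Write $Uz_n=\alpha_na_n+\alpha_nw_n$ with $\alpha_n\in[0,1]$. The points $\alpha_na_n$ lie in the compact set $D$. If they converge to $d$ along a subsequence, then $\alpha_nw_n\rightharpoonup-d$ along it. Since $\|w_n\|\le\|a_n\|/2$, we get $\|d\|\le\|d\|/2$, so $d=0$. Hence $Uz_n\to0$ and $x_n\to0$, again contrary to Step 3. □

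**Theorem 3.5.** *Assume (A1)–(A4), and fix a contraction $g$ and a point $x_1$. The following statements are equivalent.*

(i) *The family $\{S_i\}$ is demicompact, or $\Omega$ is a singleton.*

(ii) *For every continuous directed $U$ with $\Gamma\ne\emptyset$, the sequence (1) converges strongly to the point $x^*\in\Gamma$ satisfying*
$$\langle g(x^*)-x^*,p-x^*\rangle\le0\quad\text{for all }p\in\Gamma.$$

(iii) *For every Lipschitzian directed $U$ with $\Gamma\ne\emptyset$, the sequence (1) converges weakly to a point of $\Gamma$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then (N2) holds, and some $q\in\Omega$ differs from the unique fixed point of $P_\Omega g$. The operator given by Theorem 3.4 for this $q$ violates (iii). □

Taking $S_i=I$ in Theorem 3.4 gives a result for the classical viscosity method.

**Corollary 3.6.** *If $H$ is infinite-dimensional, there is a Lipschitzian directed operator $U$ with $F(U)=\{0\}$ and the following property. For every contraction $g$, every $x_1$, and every $\{\gamma_n\}\subset(0,1)$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$, the sequence*
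$$x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)Ux_n$$
*converges strongly if and only if $g(0)=0$.*

Thus Halpern's iteration for this operator converges strongly only when its anchor is already the solution. The corollary also shows that Theorems 3.2 and 3.3 of [1] need an additional hypothesis, and that Lipschitz continuity of $U$ is not enough.

The next example shows that pseudocontractivity cannot be omitted from Theorem 3.5.

**Example 3.7.** Let $\{e_k\}_{k\ge0}$ be an orthonormal basis of $H$, let $P$ be the projection onto $\mathbb Re_0$, and put
$$\chi(x)=\min\Big\{1,\ \inf_{k\ge1}\big(\|x-e_k\|+\tfrac1k\big)\Big\}>0,\qquad Sx=x-\chi(x)(x-Px).$$
Then $S$ is Lipschitzian and directed, and $F(S)=\mathbb Re_0$. Every sequence with $x_n-Sx_n\to0$ has a subsequence along which either $x_n-Px_n\to0$, or $x_n-e_{k_n}\to0$ with $k_n\to\infty$. So $S$ is demiclosed. It is not demicompact, because $e_k-Se_k\to0$. Nevertheless, (1) with all $S_i=S$ converges strongly for every continuous directed $U$ with $\Gamma\ne\emptyset$.

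To see this, use the notation of the proof of Theorem 3.1. Suppose that $\{s_n\}$ does not converge. Choose $B\ne1+\|x^*\|^2$ strictly between its lower and upper limits, and consider the infinitely many $n$ with $s_n\le B<s_{n+1}$. Along these indices, (5) gives (6) and $s_n\to B$. The choice of $B$ excludes the second alternative above, so these $x_n$ form a relatively compact set. As in Theorem 3.1(b), $\limsup d_n\le0$ along them. But (4) gives $s_n<d_n$, which contradicts $B>0$.

Hence $\{s_n\}$ converges, and (6) holds along the whole sequence. Eventually $x_n$ lies within $1/4$ of $\mathbb Re_0$ or of some $e_k$ with $k\ge1$. These neighbourhoods are at least $1/2$ apart, so the sequence eventually stays in one of them. On the neighbourhood of a fixed $e_k$, $\|x-Sx\|$ is bounded away from zero. Thus $x_n-Px_n\to0$, the sequence is relatively compact, and the proof of Theorem 3.1(b) applies.

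**Remark 3.8.** For general demiclosed demimetric families, our results show that convergence for all continuous directed $U$ follows from demicompactness and forces $\Omega$ to be boundedly compact. We do not obtain an exact criterion for that larger class, or for weights that violate the tail condition in (A4).

## 4. APPLICATIONS

For a single nonexpansive mapping $S$ with $F(S)\ne\emptyset$, take $S_i=T_{n,i}=S$, $\beta_{n,0}=\beta_n$ and $\beta_{n,i}=2^{-i}(1-\beta_n)$. Then (1) becomes
$$
\begin{cases}
\hat x_{n+1}=\beta_nx_n+(1-\beta_n)Sx_n,\\
z_n=t_nx_n+(1-t_n)\hat x_{n+1},\\
x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)Uz_n.
\end{cases}\tag{17}
$$
Assume that the parameters lie in $(0,1)$, that $\gamma_n\to0$ and $\sum\gamma_n=\infty$, and that $\liminf\beta_n(1-\beta_n)(1-t_n)>0$. Then (A1)–(A4) hold. We say that (17) *always converges* if it converges strongly to a point of $\Gamma$ for every continuous directed $U$ with $\Gamma\neq\emptyset$.

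**1. Monotone inclusions.** Let $M$ be maximal monotone with $M^{-1}(0)\ne\emptyset$, and let $S=(I+\lambda M)^{-1}$ with $\lambda>0$.

**Corollary 4.1.** *Scheme (17) always converges if and only if one of the following holds:*

(i) *$M$ has exactly one zero;*

(ii) *every bounded sequence $\{y_k\}$ for which there are $u_k\in My_k$ with $u_k\to0$ has a convergent subsequence.*

*Proof.* The mapping $x\mapsto(Sx,(x-Sx)/\lambda)$ is a bijection from $H$ onto the graph of $M$, with inverse $(y,u)\mapsto y+\lambda u$. Hence (ii) is equivalent to demicompactness of $S$, and Theorem 3.5 applies. □

For example, consider a solvable least squares problem, with $Mx=A^*(Ax-b)$ and $A$ bounded and linear. Condition (ii) says that every bounded sequence with $Ah_k\to0$ has a convergent subsequence. Therefore (17) always converges exactly when $A$ is injective, or has finite-dimensional kernel and closed range. It fails for the operator $Ae_0=0$, $Ae_k=e_k/k$ $(k\ge1)$ on $\ell^2$, although the solution set is only a line.

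**2. Equilibrium problems.** Let $K\subset H$ be nonempty, closed and convex. Let $f:K\times K\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Its resolvent $S$ is firmly nonexpansive, and $F(S)$ is the set of equilibria [5], which we assume to be nonempty.

By Theorem 3.5, (17) always converges exactly when the equilibrium is unique or $S$ is demicompact. The latter holds whenever $K$ is boundedly compact, since $S$ takes its values in $K$. For $f=0$ we have $S=P_K$, which is demicompact only if $K$ is boundedly compact. Consequently, (17) always converges for all such equilibrium problems on $K$ if and only if $K$ is boundedly compact.
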